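\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Linearization Of Semilinear Heat Equations Over Closed Manifolds\\
On The Whole Basin Of A Linearly Stable Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral network encodes an initial condition, multiplies each coefficient by an exponential in time, and decodes. For the heat equation this procedure is exact. We prove that, with a nonlinear encoder and decoder, it is also exact for $u_t=\varepsilon\Delta u+\psi(x,u)$, with $\psi$ smooth, on any closed manifold of dimension $d$ and for all initial conditions attracted by a given linearly stable equilibrium. A single locally bi-Lipschitz change of variables maps the whole basin of attraction in $H^s$ ($s>d/2$ an integer) onto an open subset of $H^s$ and turns the equation into its linearization. No smallness, spectral gap or non-resonance condition is needed. Near any compact family of data in the basin, $K$ coefficients then give the error $O(e^{-\mu_{K+1}t})$ for all $t\ge0$, where $\mu_k$ are the eigenvalues of the linearization. No continuous encoder with $K$ outputs improves on this by more than a constant factor. For the Allen--Cahn equation on spheres of dimension at least two, the results cover an open and dense set of initial conditions.
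\end{abstract}

\section{Introduction}

The heat equation on a closed manifold is solved in three steps: expand the initial condition in eigenfunctions, damp each coefficient exponentially, and sum. Zelig and Dekel \cite{ZD} made these steps the three blocks of a physics informed neural network. They analyzed it for the heat equation on an interval and found experimentally that it also works well for the Allen--Cahn equation on the sphere and the torus. They gave no theory for nonlinear equations and left extrapolation in time open. Their experiments raise a basic question. Is there a nonlinear transform, stable in both directions and not restricted to small data, after which exponential time stepping is exact for all times?

The same question underlies networks that learn linearizing coordinates for PDEs \cite{GLBK}. In their Koopman analysis of PDEs, Nakao and Mezi\'c \cite{NM} assume that such a conjugacy exists, and their nonlinear examples come from the Cole--Hopf transform. Long time guarantees for learned parabolic solvers, such as \cite{TS}, iterate a short time model and accumulate its error.

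For ordinary differential equations the answer is classical. Hartman \cite{Ha} linearized a contraction near its equilibrium by a $C^1$ map $g$. If $S_t$ is the flow and $e^{-tA}$ its linearization, then
\begin{equation}\label{eq:flow}
h=e^{TA}\circ g\circ S_T,\qquad T\text{ large},
\end{equation}
extends $g$ to the basin of attraction \cite{LM,KR}; see \cite{KS} for the non-hyperbolic case. For parabolic equations, Lu \cite{Lu} and Bates and Lu \cite{BL} obtained local topological conjugacies from invariant manifolds and foliations, using gaps in the spectrum. However, \eqref{eq:flow} now gives no control, because $e^{TA}$ is the backward heat flow. It still extends each coordinate separately, but only with bounds that grow exponentially in the eigenvalue. Global results of this coordinatewise kind include the Foias--Saut normalization \cite{FS}, with values in a Fr\'echet space of sequences, and the Koopman eigenfunctional of \cite{KA}.

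In this paper we answer the question on the whole basin of a linearly stable equilibrium.
\begin{itemize}
\item[(i)] For a smooth semilinear heat equation on any closed manifold, one homeomorphism from the basin onto an open subset of the same Sobolev space conjugates the equation to its linearization. The map and its inverse are locally Lipschitz (Theorem \ref{thm:main}). Solutions in the basin may be large, form interfaces, and stay near unstable equilibria for arbitrarily long. We know of no earlier result of this kind for general reaction terms, even on the circle.
\item[(ii)] Near a compact family of data in the basin, keeping $K$ coefficients is optimal up to a constant at every time $t\ge0$. The Lipschitz constants of the encoder and the decoder do not depend on $K$ or $t$ (Theorem \ref{thm:K}).
\end{itemize}
Our constants are not explicit, and we do not bound the number of network weights.

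The proof adapts several older ideas. Tracking a solution by a slow solution comes from the theory of inertial manifolds \cite{FST} and was used for linearization in \cite{Lu}. Replacing a spectral gap by integrability in time goes back to Levinson \cite{Le}. These two ideas handle small data. For large data we use a counterterm in the manner of Moser \cite{Mo}, and a linear change of variables that depends on finitely many coordinates of the state, a device used for inertial manifolds by Kostianko and Zelik \cite{KZ}.

Section 2 fixes the setting and Section 3 states the main results. Section 4 explains the key step on a linear equation. Sections 5 and 6 treat the Allen--Cahn equation on the sphere and the torus, and Section 7 lists what remains open. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Spectral networks}

The networks of \cite{ZD} have the form $\tilde\cR(\tilde{\mathcal D}(t,\tilde\cC(\vec f)),x)$, where $\vec f$ is a vector of samples of the initial condition. We study the simplest time stepping block considered there,
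\begin{equation}\label{eq:D}
\mathcal D(t,c_1,\dots,c_K)=(e^{-\mu_1t}c_1,\dots,e^{-\mu_Kt}c_K).
\end{equation}
For nonlinear equations, \cite{ZD} learns the rates and adds a second, time dependent subnetwork. Here time will enter only through \eqref{eq:D}.

\subsection{Semilinear heat equations over manifolds}

Let $\cM$ be a smooth, closed, connected Riemannian manifold of dimension $d$. Let $\varepsilon>0$ and $\psi\in C^\infty(\cM\times\R)$, and consider
\begin{equation}\label{eq:pde}
u_t=\varepsilon\Delta u+\psi(x,u),\qquad u(\cdot,0)=f.
\end{equation}
For a smooth equilibrium $u_*$, put $A=-\varepsilon\Delta-\psi_u(x,u_*)$, with eigenvalues $\mu_1\le\mu_2\le\cdots$ and eigenfunctions $\phi_k$. We call $u_*$ \emph{linearly stable} if $\mu_1>0$.

In that case fix an integer $s>d/2$ and give $X=H^s(\cM)$ the equivalent norm $|v|=\|A^{s/2}v\|_{L_2}$. Then $v=u-u_*$ solves
\begin{equation}\label{eq:abs}
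\dot v=-Av+N(v),
\end{equation}
where $N(v)=\psi(\cdot,u_*+v)-\psi(\cdot,u_*)-\psi_u(\cdot,u_*)v$. The usual product and composition estimates in $H^s$ give the following property, which is all we need.

\begin{itemize}
\item[(H)] $X$ is a real Hilbert space, and $A$ is self-adjoint with compact resolvent and $A\ge\mu_1>0$. The map $N:X\to X$ is $C^2$, $D^2N$ is bounded on bounded sets, $N(0)=0$ and $DN(0)=0$.
\end{itemize}

Solutions are understood in the sense of Duhamel's formula, and $S_t$ denotes the semiflow of \eqref{eq:abs}. The \emph{basin} $\cB$ consists of all $v$ for which $S_tv$ exists for all $t\ge0$ and tends to $0$. It is open.

\section{The exact spectral architecture}

\begin{thm}\label{thm:main}
Assume (H). There is an injective map $h:\cB\to X$ with open image, such that $h$ and $h^{-1}$ are locally Lipschitz and
\[
h(S_tv)=e^{-tA}h(v)\qquad\text{for all }v\in\cB,\ t\ge0 .
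\]
\end{thm}

For \eqref{eq:pde} and $f\in u_*+\cB$, the theorem provides all three blocks.
\begin{enumerate}
\item \textbf{Transformation block.} Compute $\cC(f)=h(f-u_*)=\sum_kc_k\phi_k$.
\item \textbf{Time stepping block.} Replace $c_k$ by $e^{-\mu_kt}c_k$.
\item \textbf{Reconstruction block.} Recover $u(\cdot,t)=u_*+h^{-1}\big(\sum_ke^{-\mu_kt}c_k\phi_k\big)$.
\end{enumerate}
The Lipschitz property is what allows truncation. Let $\pi_K$ be the orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_K\}$, and let $u_f$ be the solution of \eqref{eq:pde}.

\begin{thm}\label{thm:K}
Let $u_*$ be a linearly stable equilibrium of \eqref{eq:pde}, and let $\cF\subset u_*+\cB$ be nonempty and compact in $H^s$. There are an open set $\cF'$ with $\cF\subset\cF'\subset u_*+\cB$, constants $L,c>0$, and an $L$-Lipschitz map $\cR:X\to X$, such that $\cC$ is $L$-Lipschitz and bounded by $L$ on $\cF'$, and the following hold.
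\begin{itemize}
\item[(a)] For all $K\ge1$, $t\ge0$ and $f\in\cF'$,
\[
\big|u_f(t)-\cR\big(e^{-tA}\pi_K\cC(f)\big)\big|\le L\,e^{-\mu_{K+1}t}\,\big|(I-\pi_K)\cC(f)\big| .
\]
\item[(b)] For all $K\ge1$ and $t\ge0$, every continuous $\cC':\cF'\to\R^K$ and every map $\cR':\R^K\to X$,
\[
\sup_{f\in\cF'}|u_f(t)-\cR'(\cC'(f))|\ge c\,e^{-\mu_{K+1}t}.
\]
\item[(c)] Let $\cM$ be embedded in a Euclidean space. For each $\delta>0$ there are $K$, finitely many sample points, and $\tanh$ networks $\tilde\cC,\tilde\cR$ such that
\[
|u_f(x,t)-\tilde\cR(\mathcal D(t,\tilde\cC(\vec f)),x)|\le\delta\qquad\text{for all }f\in\cF,\ x\in\cM,\ t\ge0 .
\]
\end{itemize}
\end{thm}

The set $\cF'$ is open in $H^s$. So even if $\cF$ consists of band limited functions, (a) also covers their small perturbations at all frequencies.

\section{The method for a linear equation}

Consider $\dot z=-Az+B(t)z$, where $B(t)$ is a bounded operator that need not be small. To remove $B$ by \eqref{eq:flow}, one must solve an equation with the coefficient $e^{tA}B(t)e^{-tA}$. This is unbounded when $B$ sends low frequencies to arbitrarily high ones without rapid decay. It is bounded when $B$ only couples nearby eigenvalues. We show that the general case reduces \emph{exactly} to this one.

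For a norm continuous family of bounded operators $W(t)$, we write $\partial W=\dot W+AW-WA$. This is meant entrywise in the eigenbasis of $A$, and we use the notation only when the result is again a norm continuous family of bounded operators. If $\dot z=-Az+\varphi$ with $\varphi$ continuous, then
\begin{equation}\label{eq:rule}
\tfrac{d}{dt}(Wz)=-A(Wz)+(\partial W)z+W\varphi .
\end{equation}
To see this, check it coordinatewise for finite spectral truncations of $z$ and pass to the limit in Duhamel's formula. Applying \eqref{eq:rule} twice gives the Leibniz rule for $\partial$.

\begin{defn}
Let $\hat E_i$ be the spectral projection of $A$ for $[im,(i+1)m)$, $i\ge0$. An operator $T$ is \emph{$m$-banded} if $\hat E_iT\hat E_j=0$ whenever $|i-j|\ge2$.
\end{defn}

An $m$-banded operator has three block diagonals, so
\begin{equation}\label{eq:banded}
\|e^{tA}Te^{-tA}\|\le3e^{2mt}\|T\|,\qquad t\ge0 .
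\end{equation}

\begin{thm}\label{thm:band}
Let $A$ be as in (H), let $L\ge1$ and $m\ge100L$. For every norm continuous $B$ on $\R$ with $\sup_t\|B(t)\|\le L$ there are norm continuous $V$ and $\hat B$, with $\hat B(t)$ $m$-banded, such that
\[
\|V\|\le7L/m,\qquad\|\hat B\|\le6L,\qquad\partial V=\hat B(I+V)-(I+V)B .
\]
The map $B\mapsto(V,\hat B)$ is Lipschitz in the supremum norm and commutes with time translations.
\end{thm}

By \eqref{eq:rule}, $I+V$ turns the equation with coefficient $B$ into the one with coefficient $\hat B$. By \eqref{eq:banded}, formula \eqref{eq:flow} then removes $\hat B$ on any bounded time interval, with bounds that depend only on $L$, $m$ and the length of the interval.

In the nonlinear problem we would like to take $B(t)=DN(S_tv)$. But $V$ depends on the past of $B$, and most $v$ have no past. We therefore approximate $DN$ by a function of finitely many coordinates obtained from \eqref{eq:flow}. These evolve linearly and can be run backward. Repeating the step over an exhaustion of $\cB$ makes the coefficient of the linearized equation small, in an integral norm, along \emph{every} orbit in the basin (Lemma \ref{lem:gauge}). A perturbation argument at high frequencies and a compactness argument at low frequencies complete the proof.

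\section{The sphere $\mathbb S^d$}

The Allen--Cahn equation
\begin{equation}\label{eq:AC}
u_t=\varepsilon\Delta u+u-u^3
\end{equation}
has the linearly stable equilibria $\pm1$, both with $A=2-\varepsilon\Delta$. We take $u_*=1$. The data attracted by $\pm1$ form the sets $\cB_\pm=\pm(1+\cB)$.

\begin{thm}\label{thm:sphere}
Let $\cM=\mathbb S^d$ with $d\ge2$, and let $\varepsilon>0$. For each $f\in H^s$ there is at most one $a\in\R$ with $f+a\notin\cB_+\cup\cB_-$. In particular $\cB_+\cup\cB_-$ is open and dense. For $f\in\cB_\pm$ and all $t\ge0$, the solution of \eqref{eq:AC} is
\[
u(\cdot,t)=\pm\Big[1+h^{-1}\Big(\sum_{l,m}e^{-(2+\varepsilon l(l+d-1))t}c_{lm}Y_{lm}\Big)\Big],
\]
where $Y_{lm}$ are the spherical harmonics and $c_{lm}$ are the coefficients of $h(\pm f-1)$.
\end{thm}

The first assertion is a form of known results on generic convergence \cite{Hi} and on the instability of nonconstant equilibria \cite{Ji}; we include a short proof. By the theorem, a sign and one sequence of exponentially damped coefficients describe the whole evolution of a generic initial condition. In finite dimensions, several attractors are known to obstruct a single continuous linearization \cite{LOS}, so it is natural to treat the two basins separately.

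\section{The embedded torus and general manifolds}

Theorems \ref{thm:main} and \ref{thm:K} use no information on the spacing of the eigenvalues, so they apply to \eqref{eq:AC} on the embedded torus as they stand. The rates for $\pm1$ are $2+\varepsilon\lambda_k$, where $\lambda_k$ are the Laplace--Beltrami eigenvalues. The open set $\cB_+$ contains every nonnegative $f\not\equiv0$, of any size. On a general manifold there can be further stable equilibria, each with its own rates.

\begin{thm}\label{thm:torus}
Let $\cM$ be closed and connected. Assume that no equilibrium of \eqref{eq:AC} has $\mu_1=0$. Then, for each $f\in H^s$ and all but finitely many $a\in\R$, the datum $f+a$ is attracted by a linearly stable equilibrium. Hence the basins to which Theorem \ref{thm:main} applies have an open and dense union.
\end{thm}

We have not verified this assumption for particular tori and values of $\varepsilon$. It is used only for the density statement.

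\section{Conclusions and future work}

On the basin of a linearly stable equilibrium, all the nonlinearity of \eqref{eq:pde} can be placed in a time independent encoder and decoder. The time stepping block is then that of a linear heat equation, and it is valid for all $t\ge0$.

Our bounds on the local Lipschitz constants grow very quickly with the time needed to approach the equilibrium, and we do not know their true size. We also leave open how many weights the two nonlinear blocks require, whether physics informed training finds them, and whether $h$ can be chosen continuously differentiable. Nonlinearities that involve $\nabla u$ are not covered by (H).

\appendix
\section{Appendix}

\subsection{Notation and standard facts}

Up to the end of the proof of Theorem \ref{thm:main}, the letter $x$ denotes an element of $X$. Rescaling time, we assume $\mu_1\ge5$. Put
\[
\varrho(v)=\sup_{t\ge0}e^{3t}|S_tv|,\qquad\cK_R=\{v\in\cB:\varrho(v)\le R\}.
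\]
Near $0$ we have $|S_tv|\le e^{-4t}|v|$. Hence $\varrho$ is finite and continuous on $\cB$, and $\varrho(S_tv)\le e^{-3t}\varrho(v)$. The sets $\cK_R$ are closed and forward invariant, and they are balls for small $R$. We use the following standard facts \cite{He,BT}.
\begin{itemize}
\item[(F1)] $S_t$ is $C^1$, and $|S_tv-S_tv'|\le C_Re^{-3t}|v-v'|$ on $\cK_R$ by Gronwall's lemma.
\item[(F2)] $\overline{S_\tau\cK_R}$ is compact for $\tau>0$.
\item[(F3)] A solution of $\dot z=-Az+B(t)z$ on $[0,T]$, with $B$ norm continuous, vanishes identically if $z(T)=0$. Hence $S_t$ and $DS_t(v)$ are injective.
\end{itemize}

Choose $\gamma_0\in(3,4)$ so that no $\gamma_k=\gamma_0+k$, $k\ge0$, is an eigenvalue. Let $P_k$ be the spectral projection for $(0,\gamma_k)$, so $P_0=0$. Put $Q_k=I-P_k$ and $E_k=P_{k+1}-P_k$, and define
\[
G_k(t)=\begin{cases}e^{-tA}Q_k,&t\ge0,\\-e^{-tA}P_k,&t<0,\end{cases}
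\qquad a_k(t;z)=e^{\gamma_kt}|G_k(t)z|,\qquad b_k(z)=\|a_k(\cdot\,;z)\|_{L_{3/2}(-1,1)}.
\]
For functions of time write $\|\ell\|_*=\|\ell\|_{L_1}+\|\ell\|_{L_3}$. The function $a_k$ is at most $|z|$ and is nonincreasing in $|t|$ on each half line. So $b_k$ is a seminorm with $b_k(z)\le2|z|$, and H\"older's inequality gives, for $\ell\ge0$ and constants $J\ge0$,
\begin{equation}\label{eq:holder}
\int\ell(t)\,\big(a_k(t;z)+J\big)\,dt\le\|\ell\|_*\,\big(b_k(z)+J\big).
\end{equation}
Summing a geometric series for each eigenvalue gives $\sum_ka_k(t;z)^2\le2|z|^2/|t|$ for $0<|t|\le1$. The reverse Minkowski inequality in $L_{3/4}$ then gives
\begin{equation}\label{eq:sum}
\Big(\sum_kb_k(z)^2\Big)^{1/2}\le6|z| .
\end{equation}

For two sets of data, unprimed and primed, $\delta$ denotes the difference of corresponding quantities. Let $\Phi=\mathcal N(y,x)-\mathcal N(y,x-w)$, where $D_x\mathcal N$ is $C$-Lipschitz on a convex set containing the points involved. Changing first $(y,x)$ and then $w$, we get
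\begin{equation}\label{eq:second}
|\delta\Phi-D_x\mathcal N(y',x')\,\delta w|\le C(|\delta y|+|\delta x|)|w|+C(|w|+|w'|)|\delta w| .
\end{equation}

Finally, let $\cut_r(z)$ equal $z$ for $|z|\le r$ and $(2r-|z|)_+\,z/|z|$ otherwise. This map is $1$-Lipschitz. We fix $\beta=1/300$.

\subsection{Shadows and small data}

We consider systems on $P_nX\times X$ of the form
\begin{equation}\label{eq:skew}
\dot y=-Ay,\qquad\dot x=-Ax+F(y,x).
\end{equation}

\begin{defn}
$F$ is \emph{tame} with constant $C_F$ if $|F|\le C_F$ and there is a continuous function $0\le\ell\le C_F$ such that
\begin{itemize}
\item[(T1)] $|F(y,x)-F(y',x')|\le\big(\ell(y,x)+\ell(y',x')\big)|x-x'|+C_F|y-y'|$;
\item[(T2)] $\|\ell(y(\cdot),x(\cdot))\|_*\le\beta/2$ along every solution of \eqref{eq:skew}, on any interval.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:shadow}
Let $F$ be tame, $k\ge0$ and $y(t)=e^{-tA}y_0$ for $t\in\R$. Let $x(t)$, $t\ge0$, solve \eqref{eq:skew} with $x(0)=x_0$. There is a unique solution $(y,p)$ on $\R$ such that $w=1_{t\ge0}\,x-p$ has $e^{\gamma_kt}w$ bounded. With $\Phi=1_{t\ge0}F(y,x)-F(y,p)$,
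\begin{align}
w(t)&=G_k(t)x_0+\int_\R G_k(t-s)\Phi(s)\,ds,\label{eq:LP}\\
e^{\gamma_kt}|w(t)|&\le a_k(t;x_0)+2\beta b_k(x_0)+2C_F/\gamma_k.\label{eq:w}
\end{align}
The last term can be omitted if $F(\cdot,0)=0$ and $\ell(\cdot,0)=0$.
\end{lem}

\begin{proof}
Start a solution at time $-T$ from a point of $P_kX$. Its $P_k$ component at time $T$ is a bounded continuous perturbation of an invertible linear function of that point. By Brouwer's theorem there is a solution $p_T$ with $Q_kp_T(-T)=0$ and $P_kp_T(T)=P_kx(T)$.

The corresponding $w$ satisfies \eqref{eq:LP} on $[-T,T]$, with the integral restricted to that interval. Put $J=\int e^{\gamma_ks}|\Phi|\,ds$. Then $e^{\gamma_kt}|w|\le a_k+J$. We use $|\Phi|\le C_F$ for $s<0$, and (T1), (T2) and \eqref{eq:holder} for $s\ge0$, to get
\[
J\le C_F/\gamma_k+\beta(b_k(x_0)+J).
\]
This gives \eqref{eq:w}. In the special case of the statement, (T1) can be used for $s<0$ as well, and the first term disappears. The $p_T$ are thus uniformly bounded on compact intervals. By parabolic smoothing, a subsequence converges to a solution $p$ as required.

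Since $\gamma_k$ is not an eigenvalue, boundedness of $e^{\gamma_kt}w$ makes the boundary terms in Duhamel's formula vanish at $\pm\infty$. This gives \eqref{eq:LP}. In the same way, two candidates satisfy $\sup e^{\gamma_kt}|p-p'|\le\beta\sup e^{\gamma_kt}|p-p'|$, so they coincide.
\end{proof}

We call $p$ the \emph{$k$-shadow} of $x$. If $\int_0^\infty e^{\gamma_{k+1}s}|\Phi|\,ds<\infty$, we define the \emph{$k$-th amplitude} as
\begin{equation}\label{eq:amp}
\lim_{t\to\infty}e^{tA}E_kw(t)=E_kx_0+\int_\R e^{sA}E_k\Phi(s)\,ds .
\end{equation}
Uniqueness has two consequences. First, starting the solution at time $\tau$ translates the shadow, and so multiplies the amplitude by $e^{-\tau A}$. Second, two solutions over the same $y$ with $|\delta x(t)|=O(e^{-\gamma_kt})$ have the same shadow. Their amplitudes therefore differ by $\lim e^{tA}E_k\delta x(t)$.

\begin{lem}\label{lem:local}
On a small ball about $0$ there is a map $g=\sum_kg_k$ such that $g(0)=0$, $g-\mathrm{id}$ is $\frac12$-Lipschitz and $gS_t=e^{-tA}g$. Here $g_k$ is the $k$-th amplitude of a tame system that agrees with \eqref{eq:abs} near $0$.
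\end{lem}

\begin{proof}
Let $C_0$ bound $D^2N$ on the unit ball. Take $n=0$, $F=N\circ\cut_r$ and $\ell=C_0|\cut_r|$, with $r$ small. Along solutions, the upper right derivative of $\min(|x|,2r)$ is at most $-|\cut_rx|$. So $\|\ell\|_*\le4C_0r$, and $F$ is tame.

Let $|v|,|v'|\le r/4$. By \eqref{eq:w} without its last term, $|w(s)|\le\frac r2e^{-\gamma_ks}$. Thus the cutoff is inactive for $s\ge0$, and the amplitudes $g_k$ exist. For $s\ge0$, \eqref{eq:second} gives
\[
|\delta\Phi|\le Ce^{-3s}\big(|\delta v|\,|w|+r|\delta w|\big).
\]
Put $J_k=\int e^{\gamma_ks}\max(1,e^s)|\delta\Phi|\,ds$. By \eqref{eq:LP}, $e^{\gamma_kt}|\delta w|\le a_k(t;\delta v)+J_k$. Using (T1) for $s<0$, together with \eqref{eq:holder} and \eqref{eq:w}, we obtain
\[
J_k\le Cr\big(b_k(\delta v)+J_k\big)+Cb_k(v)|\delta v|,
\]
with $C$ independent of $k$ and $r$. By \eqref{eq:sum}, $(\sum J_k^2)^{1/2}\le\frac12|\delta v|$ for small $r$. Finally, $|\delta g_k-E_k\delta v|\le J_k$ by \eqref{eq:amp}.
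\end{proof}

Each $g_k$ takes values in the finite dimensional space $E_kX$, so \eqref{eq:flow} extends it to $\cB$. Put
\[
y_n=\sum_{k<n}g_k:\cB\to P_nX .
\]
Then $y_nS_t=e^{-tA}y_n$, and $y_n$ is Lipschitz on each $\cK_R$. By (F3), the maps $y_n$ together separate the points of $\cB$. We regard a function on $P_nX$ as a function on $P_{n'}X$, $n'\ge n$, through $P_n$, and as a function on $\cB$ through $y_n$.

\begin{lem}\label{lem:approx}
Let $\varphi$ be a continuous map from a compact set $Z\subset\cB$ to a Banach space, and let $\eta>0$. There are $n$ and $\kappa>0$ such that $|y_n(v)-y_n(v')|<2\kappa$ implies $\|\varphi(v)-\varphi(v')\|<\eta$ on $Z$. There is also a compactly supported Lipschitz map $\tilde\varphi$ on $P_nX$ with $\sup\|\tilde\varphi\|\le\sup\|\varphi\|$ and $\|\tilde\varphi\circ y_n-\varphi\|<\eta$ on $Z$. Any larger $n$ works too.
\end{lem}

\begin{proof}
The pairs with $\|\varphi(v)-\varphi(v')\|\ge\eta$ form a compact set. It is covered by the increasing open sets $\{y_n(v)\ne y_n(v')\}$, which gives $n$ and $\kappa$. Cover $y_n(Z)$ by finitely many balls of radius $\kappa$ centered at points $y_n(v_i)$, and glue the values $\varphi(v_i)$ by a Lipschitz partition of unity.
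\end{proof}

\subsection{Reduction to a banded equation}

\begin{proof}[Proof of Theorem \ref{thm:band}]
For a bounded operator $Y$ let $\Pi Y=\sum_{|i-j|\le1}\hat E_iY\hat E_j$, so that $\|\Pi Y\|\le3\|Y\|$. For $s>0$ put
\[
T^+_sY=\sum_{i\ge j+2}e^{-sA}\hat E_iY\hat E_je^{sA},\qquad
T^-_sY=\sum_{i\le j-2}e^{sA}\hat E_iY\hat E_je^{-sA}.
\]
By orthogonality of the blocks,
\[
|(T^+_sY)z|^2\le\|Y\|^2\sum_i\sum_{j\le i-2}e^{-2(i-j-1)ms}|\hat E_jz|^2\le\frac{\|Y\|^2|z|^2}{e^{2ms}-1}.
\]
Taking adjoints gives the same bound for $T_s^-$. Since $\int_0^\infty(e^{2ms}-1)^{-1/2}ds=\pi/(2m)$, the operator
\[
(\cG Y)(t)=\int_0^\infty\big(T^+_sY(t-s)-T^-_sY(t+s)\big)\,ds
\]
has norm at most $\pi/m$ on bounded norm continuous families. Differentiating matrix entries gives $\partial(\cG Y)=Y-\Pi Y$.

We set $V=\cG Y$ and $\hat B=-\Pi Y$. The required identity becomes
\[
Y=-B-(\Pi Y)(\cG Y)-(\cG Y)B .
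\]
On the ball $\|Y\|\le2L$, the right side has norm at most $L+14\pi L^2/m\le2L$ and Lipschitz constant at most $13\pi L/m<\frac12$. Its unique fixed point has all the stated properties.
\end{proof}

\subsection{A change of variables on the whole basin}

A \emph{gauge} is a map $W$ from some $P_nX$ to the invertible operators on $X$ such that $W$, $W^{-1}$ and $\partial W$ are locally Lipschitz in norm. Here $\partial$ is taken along the curves $e^{-tA}y$. By \eqref{eq:rule}, if $v(t)\in\cB$ solves \eqref{eq:abs}, then $y=y_n(v)$ and $x=W(y)v$ satisfy
\[
\dot x=-Ax+N_W(y,x),\qquad N_W(y,x)=WN(W^{-1}x)+(\partial W)W^{-1}x .
\]
The coefficient of the linearized equation is
\[
B_W(v)=D_xN_W(y,Wv)=(\partial W)W^{-1}+W\,DN(v)\,W^{-1}.
\]
For two gauges, $B_{UW}=(\partial U)U^{-1}+UB_WU^{-1}$.

\begin{lem}\label{lem:gauge}
Let $W$ be a gauge, $0<R<R'$ and $\eta>0$. There is a gauge $U$ such that $U=I$ and $\partial U=0$ within a positive distance of $y_n(\cK_R)$, and
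\[
\big\|\,1_{\{S_tv\notin\cK_R\}}\,B_{UW}(S_tv)\,\big\|_*\le\eta\qquad\text{for all }v\in\cK_{R'} .
\]
\end{lem}

\begin{proof}
Let $L\ge1$ bound $B_W$ on $\cK_{R'}$. Let $\tau\le1/(100L)$ be small and put $m=1/\tau$.

\emph{A switch.} Apply Lemma \ref{lem:approx} to $\varrho$ on $\overline{S_\tau\cK_{R'}}$, with tolerance $(1-e^{-3\tau})R$. We obtain $n$ and $\kappa$ such that, with $d(y)=\dist(y,y_n(\cK_R))$,
\[
v\in\cK_{R'},\quad d(y_n(v))\le\kappa\quad\Longrightarrow\quad S_\tau v\in\cK_R .
\]
Forward invariance gives $d(e^{-tA}y)\le e^{-t}d(y)$. Let $\theta_0$ be a Lipschitz function of $d$ with values in $[0,1]$, equal to $0$ for $d\le e^{-\tau}\kappa$ and to $1$ for $d\ge\kappa$. Put
\[
\theta(y)=\frac1\tau\int_0^\tau\theta_0(e^{-tA}y)\,dt .
\]
Both $\theta$ and its derivative $\dot\theta$ along the flow are Lipschitz, and $|\dot\theta|\le m$.

For $v\in\cK_{R'}$, let $t_1\ge0$ be the first time at which $d(y_n(S_tv))\le\kappa$. Then $t_1\le T_0=\frac13\log(R'/R)$. For $t<t_1-\tau$ we have $\theta=1$ and $\dot\theta=0$. For $t\ge t_1+\tau$ we have $\theta=0$ and $S_tv\in\cK_R$.

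\emph{The gauge.} Let $B$ be a compactly supported Lipschitz operator valued map on $P_{n'}X$, with $n'\ge n$ and $\|B\|\le L$. It will be chosen last. Apply Theorem \ref{thm:band} to $t\mapsto B(e^{-tA}y)$, and let $V(y)$ and $\hat B(y)$ be the values at $t=0$. They are locally Lipschitz for $y\ne0$, because the backward orbit leaves the support of $B$ in a locally bounded time. Since the construction commutes with translations, they satisfy the identity of Theorem \ref{thm:band} along orbits.

Let $\Lambda(y)=Z(\infty)$, where
\[
\dot Z(s)=e^{sA}\,(\theta\hat B)(e^{-sA}y)\,e^{-sA}\,Z(s),\qquad Z(0)=I .
\]
By \eqref{eq:banded}, the coefficient has norm at most $18Le^{2ms}$. It vanishes for large $s$, locally uniformly in $y$. So $\Lambda$ is invertible, and $\Lambda^{\pm1}$ are locally Lipschitz. The operator $e^{-sA}Z(s)$ is the propagator of $\dot z=-Az+\theta\hat Bz$. Hence $\Lambda$ maps solutions of this equation to solutions of $\dot z=-Az$, which means $\partial\Lambda=-\Lambda\theta\hat B$.

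Put $\Omega=I+\theta V$ and $U=\Lambda\Omega$. Where $d\le e^{-\tau}\kappa$, and in particular near $y=0$, we have $U=I$ and $\partial U=0$. So $U$ is a gauge, and
\begin{equation}\label{eq:BUW}
B_{UW}=\Lambda\Big(-\theta\hat B+(\dot\theta V+\theta\,\partial V)\Omega^{-1}+\Omega B_W\Omega^{-1}\Big)\Lambda^{-1}.
\end{equation}

\emph{The estimate.} For $|t-t_1|\le\tau$, the equation for $Z$ is active for a time at most $2\tau$. So $\|\Lambda^{\pm1}\|\le\exp(36e^4L\tau)\le2$ when $\tau$ is small. Also $\|\dot\theta V\|\le7L$. By \eqref{eq:BUW}, $\|B_{UW}\|\le CL$ on this interval, with $C$ absolute. We fix $\tau$ so that the interval contributes at most $\eta/2$.

For $t<t_1-\tau$, the identity of Theorem \ref{thm:band} reduces \eqref{eq:BUW} to
\[
B_{UW}=U(B_W-B)U^{-1}.
\]
Here $\|U^{\pm1}\|\le M$, where $M$ depends on $L$, $m$ and $T_0$, but not on $n'$ or $B$. Use Lemma \ref{lem:approx} to choose $B$ within $\tau'$ of $B_W$ on $\overline{S_{\tau'}\cK_{R'}}$. Then $\|B_{UW}\|\le M^2(2L\,1_{t\le\tau'}+\tau')$ on an interval of length at most $T_0$. For small $\tau'$ this contributes at most $\eta/2$.
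\end{proof}

Choose $R_0$ so small that $\|DN(S_tv)\|_*\le\beta/16$ on $\cK_{R_0}$, and put $\cK^j=\cK_{2^jR_0}$. Start from $W_0=I$. For $j\ge1$, apply the lemma to $W_{j-1}$ and the pair $\cK^{j-1}\subset\cK^j$, with $\eta=2^{-j}\beta/16$, and put $W_j=UW_{j-1}$. Write $N_j=N_{W_j}$.

At points of $\cK^i$, the operators $W_j$ and $\partial W_j$, and the maps $N_j(y,\cdot)$, do not depend on $j\ge i$. We thus obtain functions $W(v)$, $x(v)=W(v)v$ and $B_\infty(v)=\lim_jB_{W_j}(v)$ on all of $\cB$. They are Lipschitz on each $\cK^i$, and $B_\infty(0)=0$. Adding the contributions of $\cK^0$ and of the sets $\cK^j\setminus\cK^{j-1}$ gives
\begin{equation}\label{eq:small}
\|B_\infty(S_tv)\|_*\le\beta/8\qquad\text{for all }v\in\cB .
\end{equation}

To take shadows we need a system that is tame everywhere. Put $\rho_j=1+\sup_{\cK^j}|x(v)|$.

\begin{lem}\label{lem:trunc}
For each $j\ge1$ there are $n_j$, $q_j$, $\eta_j>0$ and a tame $F_j$ on $P_{n_j}X\times X$ with the following property. If $v\in\cK^j$, $|w|\le3\rho_j$ and $|P_{q_j}w|\le\eta_j$, then $F_j=N_j$ at the point $(y_{n_j}(v),x(v)-w)$.
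\end{lem}

\begin{proof}
Write $\rho=\rho_j$. Let $C_1$ bound $N_j$, $D_xN_j$ and $D_x^2N_j$ for $|x|\le6\rho$ and $y$ within distance $1$ of the image of $\cK^j$. Let $\eta<\min(R_0,\frac15)$ be small. Choose $q$ with $\gamma_q\ge1/\eta$, and write $P=P_q$ and $Q=Q_q$. Below, $C$ does not depend on $\eta$.

On $\cK^j$ we have $|Px(S_\tau v)-Px(v)|\le\tau(\gamma_q\rho+C_1)$. Apply Lemma \ref{lem:approx} to $Px$ on $\overline{S_\tau\cK^j}$, with $\tau$ small, and compose with $e^{-\tau A}$. This gives a Lipschitz map $\sigma_0:P_nX\to PX$ with $|\sigma_0|\le\rho$ and $|\sigma_0(y_n(v))-Px(v)|<\eta$ on all of $\cK^j$. We take $n$ large enough for $W_j$ to be defined on $P_nX$. Put
\begin{gather*}
\sigma=(1-3\eta/|\sigma_0|)_+\,\sigma_0,\qquad
\chi(y)=\big(1-\dist(y,y_n(\cK^j))/\kappa\big)_+,\\
\zeta=\cut_{5\eta}(Px-\sigma(y))+\cut_{4\rho}(Qx),\\
F_j=\chi\,N_j(y,\sigma+\zeta),\qquad\ell=\chi\,\big(\|D_xN_j(y,\sigma)\|+C_1|\zeta|\big),
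\end{gather*}
where $\kappa\le1$ is chosen last. Since $|\sigma-Px(v)|<4\eta$ on $\cK^j$, the stated agreement holds with $\eta_j=\eta$.

For fixed $y$, the mean value theorem gives
\[
|F_j(y,x)-F_j(y,x')|\le\big(\ell(y,x)+\ell(y,x')\big)\min(|x-x'|,10\rho).
\]
Both $F_j$ and $\ell$ are bounded, and Lipschitz in $y$ uniformly in $x$. This proves (T1).

For (T2) it suffices to consider a solution on $[0,\infty)$ with $\chi(y(0))>0$. There is $v\in\cK^j$ with $|y(t)-y_n(S_tv)|\le\kappa$ for all $t\ge0$. Let $T=\frac13\log(2^jR_0/\eta)$. If $\kappa$ is small, then $\sigma(y(t))=0$ and $N_j(y(t),\cdot)=N$ for $t\ge T$, so $D_xN_j(y,\sigma)=0$ there. Duhamel's formula gives $|Qx(S_tv)|\le\rho e^{-t/\eta}+C_1\eta$. Hence, again for small $\kappa$,
\begin{equation}\label{eq:ref}
\|D_xN_j(y,\sigma)\|\le\|B_\infty(S_tv)\|+C(\eta+e^{-t/\eta})\,1_{t\le T}.
\end{equation}

Let $\alpha=|P\zeta|\le5\eta$ and $\omega=|Q\zeta|\le4\rho$. In the sense of upper right derivatives,
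\[
\tfrac d{dt}\min(|Qx|,8\rho)\le-\omega/\eta+|F_j|\quad(t\ge0),\qquad
\tfrac d{dt}\min(|Px|,10\eta)\le-\alpha+|F_j|\quad(t\ge T).
\]
Since $|F_j|\le C_1$, the first inequality gives $\int_0^T(\alpha+\omega)\le C\eta(1+T)$. On any interval $[T,T']$ we have $|F_j|\le C_1(\alpha^2+\omega^2)$. So $J=\int_T^{T'}|F_j|$ satisfies
\[
J\le5C_1\eta(10\eta+J)+4C_1\rho\eta(8\rho+J).
\]
Thus $J\le C\eta$ for small $\eta$, and $\int_0^\infty|\zeta|\le C\eta(1+T)$. As $|\zeta|\le5\rho$, it follows that $\|\zeta\|_*\to0$ as $\eta\to0$, uniformly over these solutions. With \eqref{eq:small} and \eqref{eq:ref}, this proves (T2) for small $\eta$.
\end{proof}

\subsection{The conjugacy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: definition of $h$.} Let $C_j$ be the constant of $F_j$, and let $L_j$ be a Lipschitz constant of $y_{n_j}$ on $\cK^j$. Choose $k_1<k_2<\cdots$ such that, for $k\ge k_j$,
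\begin{equation}\label{eq:kj}
\gamma_k\ge2\max(\gamma_{n_j},\gamma_{q_j}),\qquad2C_j(1+L_j)\le\gamma_k^{1/4},\qquad12C_j\rho_j\le\eta_j\gamma_k .
\end{equation}
One more lower bound on $k_j$ is imposed in Step 2. When we work in $\cK^i$, constants $C$ may depend on $\cK^i$ and $W_i$. They do not depend on $k$ or on the sequence $(k_j)$.

Let $k_j\le k<k_{j+1}$ and $v\in\cK^i$, with $1\le i\le j$. Write $\gamma=\gamma_k$. The curve $x(t)=x(S_tv)$ solves \eqref{eq:skew} for $F_j$, and we take its $k$-shadow. By \eqref{eq:w} and \eqref{eq:kj},
\begin{equation}\label{eq:w2}
e^{\gamma t}|w(t)|\le a_k(t;x(v))+2\beta b_k(x(v))+\gamma^{-3/4}\le3\rho_i .
\end{equation}
For $t\ge0$ we have $|\Phi|\le2C_j|w|$, so \eqref{eq:LP} gives
\[
|P_{q_j}w(t)|\le\frac{6C_j\rho_j}{\gamma-\gamma_{q_j}}\le\eta_j .
\]
By Lemma \ref{lem:trunc}, the truncation is therefore inactive in forward time:
\begin{equation}\label{eq:true}
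\Phi=N_i(y,x)-N_i(y,x-w),\qquad t\ge0 .
\end{equation}
In particular $|\Phi|\le Ce^{-3t}|w|$ for $t\ge0$, and the amplitude \eqref{eq:amp} exists. We call it $h_k(v)$. It satisfies $h_kS_t=e^{-tA}h_k$ on $\cK^j$, and we extend it to $\cB$ by \eqref{eq:flow}. For $k<k_1$ we put $h_k=g_k$.

Let $\epsilon_k=\gamma_k^{-3/4}+b_k(x(v))$. By \e\eqref{eq:amp}, \eqref{eq:w2} and \eqref{eq:holder}, $|h_k(v)|\le|E_kx(v)|+C\epsilon_k$ for $k\ge k_i$. This is square summable by \eqref{eq:sum}. So $h=\sum_kh_k$ maps $\cB$ into $X$ and $hS_t=e^{-tA}h$.

\emph{Step 2: $h$ is locally Lipschitz.} Fix $v_0$ in the interior of $\cK^i$. Let $v,v'$ lie in a ball of small radius $r$ about $v_0$, and let $k\ge k_i$. From now on $\delta x=x(v)-x(v')$, so $|\delta x|\le C|\delta v|$. Put $B_0(s)=B_\infty(S_sv_0)$. It satisfies \eqref{eq:small} and $\|B_0(s)\|\le Ce^{-3s}$.

For $s\ge0$, it follows from \eqref{eq:true}, \eqref{eq:second} and (F1) that
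\begin{equation}\label{eq:rem}
\delta\Phi=B_0\,\delta w+\varsigma,\qquad|\varsigma|\le Ce^{-3s}|w|\,|\delta v|+C(re^{-3s}+e^{-\gamma s})|\delta w| .
\end{equation}
Define
\[
J=\int_\R e^{\gamma s}|\delta\Phi|\,ds,\qquad\Sigma=\int_0^\infty e^{(\gamma+1)s}|\varsigma|\,ds .
\]
Both are finite, and $e^{\gamma t}|\delta w|\le a_k(t;\delta x)+J$ by \eqref{eq:LP}. Using \eqref{eq:holder} and \eqref{eq:w2}, we get
\[
\Sigma\le C\epsilon_k|\delta v|+Cr\big(b_k(\delta x)+J\big)+C\gamma^{-1}(|\delta x|+J).
\]
With this constant $C$, we take $r$ so small that $Cr\le\beta/2$, and we require $k_i$ to be so large that $C/\gamma_{k_i}\le\beta/2$. Then $\Sigma\le\beta(b_k(\delta x)+J)+C\epsilon_k|\delta v|$.

For $s<0$ we use (T1) and (T2). Since $|\delta y(s)|\le L_je^{\gamma_{n_j}|s|}|\delta v|$, the term in $\delta y$ contributes at most $2C_jL_j\gamma^{-1}|\delta v|\le\epsilon_k|\delta v|$ to $J$. Adding the two half lines gives $J\le3\beta(b_k(\delta x)+J)+C\epsilon_k|\delta v|$. Therefore
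\begin{equation}\label{eq:JS}
J\le4\beta b_k(\delta x)+C\epsilon_k|\delta v|,\qquad\Sigma\le2\beta b_k(\delta x)+C\epsilon_k|\delta v| .
\end{equation}
By \eqref{eq:amp} and \eqref{eq:rem},
\[
|\delta h_k|\le|E_k\delta x|+Cb_k(\delta x)+C\epsilon_k|\delta v| .
\]
By \eqref{eq:sum}, $Q_{k_i}h$ is Lipschitz near $v_0$. The case $v_0=0$, $i=1$ shows that each single $h_k$ is Lipschitz near $0$. By \eqref{eq:flow}, it is then locally Lipschitz on $\cB$. This covers the finitely many $k<k_i$.

\emph{Step 3: high frequencies.} Put $\xi=\delta h_k$ and $q=Q_{k+1}\delta w(0)$. By \eqref{eq:LP} and \eqref{eq:amp}, $\delta w(t)=e^{-tA}\xi+z(t)$ for $t\ge0$, where
\begin{equation}\label{eq:z}
z(t)=e^{-tA}q+\int_0^\infty G_{k+1}(t-s)\big(B_0z+B_0e^{-sA}\xi+\varsigma\big)\,ds .
\end{equation}
By \eqref{eq:small}, the right side is a contraction in $z$ for the norm $\sup e^{\gamma_{k+1}t}|z(t)|$. For any $\xi\in E_kX$, let $z_\xi$ be the solution with $q=0$ and $\varsigma=0$. Define
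\[
\Gamma_k\xi=\xi+E_kz_\xi(0).
\]
The linear map $\Gamma_k$ on $E_kX$ depends only on $v_0$. Since $\|B_0(s)\|\le Ce^{-3s}$, we have $\|\Gamma_k\|\le C$.

It is also injective. If $\Gamma_k\xi=0$, then $\tilde z=e^{-tA}\xi+z_\xi$ solves the linear equation with coefficient $B_0$, is $O(e^{-\gamma t})$, and has $Q_k\tilde z(0)=0$. Hence $\tilde z(t)=\int_0^\infty G_k(t-s)B_0\tilde z\,ds$, and $\tilde z=0$ by \eqref{eq:small}. Thus $e^{-tA}\xi=O(e^{-\gamma_{k+1}t})$, which forces $\xi=0$.

We return to $\xi=\delta h_k$ and put $J'=\int_0^\infty e^{\gamma_{k+1}s}|B_0(z-z_\xi)|\,ds+\Sigma$. From \eqref{eq:z} and \eqref{eq:holder},
\[
|E_k\delta w(0)-\Gamma_k\xi|\le J',\qquad J'\le\beta\big(b_{k+1}(q)+J'\big)+\Sigma .
\]
By \eqref{eq:LP}, $|Q_k(\delta w(0)-\delta x)|\le J$, and so $b_{k+1}(q)\le b_{k+1}(\delta x)+2J$. With \eqref{eq:JS}, this yields
\[
|\Gamma_k\delta h_k-E_k\delta x|\le J+J'\le9\beta b_k(\delta x)+2\beta b_{k+1}(\delta x)+C\epsilon_k|\delta v| .
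\]

Take the $\ell_2$ norm over $k\ge M$, where $M\ge k_i$. By \eqref{eq:sum}, the first two terms give at most $66\beta|\delta x|\le\frac14|\delta x|$. The $\ell_2$ norm of $(\epsilon_k)_{k\ge M}$ is at most $Cr+o(1)$ as $M\to\infty$, uniformly in $v$. Moreover, with $W_*=W(v_0)$,
\[
|\delta x-W_*\delta v|\le Cr|\delta v|+C|\delta y_{n_i}| .
\]
We fix $M$ large and $r$ small. Let $\Gamma$ act as $\Gamma_k$ on $E_kX$ for $k\ge M$, and as the identity on $P_MX$. Then $\Gamma$ is bounded and injective, and
\begin{equation}\label{eq:key}
|Q_M(\Gamma\,\delta h-W_*\delta v)|\le\tfrac13|W_*\delta v|+C|\delta y_{n_i}| .
\end{equation}

\emph{Step 4: low frequencies and injectivity.} By Lemma \ref{lem:local}, the image of $g$ contains a ball about $0$. For small $v$ let $v'=g^{-1}(P_kg(v))$. Then $y_k(v)=y_k(v')$, $g_k(v')=0$ and $|S_tv-S_tv'|=O(e^{-\gamma_kt})$.

Near $0$ we have $x(v)=v$, and $n_j\le k$ when $k\ge k_j$. So $v$ and $v'$ have the same $k$-shadow in the system that defines $h_k$, and likewise in the system that defines $g_k$. By the remark after \eqref{eq:amp}, $h_k(v)-h_k(v')=g_k(v)$. That is, near $0$,
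\[
h_k=g_k+\varphi_k\circ y_k,\qquad\varphi_k=h_k\circ g^{-1}|_{P_kX}.
\]
The map $\varphi_k$ is Lipschitz near $0$ and commutes with $e^{-tA}$. The formula $e^{TA}\varphi_ke^{-TA}$ extends it to a locally Lipschitz map on $P_kX$, and the identity extends to all of $\cB$. Solving this triangular system shows that each $y_k$ is a locally Lipschitz function of $P_kh$. The $y_k$ separate points, so $h$ is injective.

\emph{Step 5: a lower bound.} We claim that $|\delta v|\le C|\delta h|$ near $v_0$. If not, there are pairs $v\ne v'$ tending to $v_0$ with $|\delta h|/|\delta v|\to0$. By Step 4, $|\delta y_k|/|\delta v|\to0$ for every $k$. For a fixed large $T$, Lemma \ref{lem:local} gives
\[
|S_{T+1}v-S_{T+1}v'|\le2|\delta y_k|+Ce^{-\gamma_k}|\delta v|\qquad\text{for every }k .
\]
Hence the unit vectors $\zeta=\delta v/|\delta v|$ satisfy $DS_{T+1}(v_0)\zeta\to0$. By (F3), $\zeta\to0$ weakly, and so $P_MW_*\zeta\to0$. Now \eqref{eq:key} gives $|W_*\zeta|\le\frac13|W_*\zeta|+o(1)$. This is impossible, since $W_*$ is invertible.

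\emph{Step 6: $h$ is open.} Let $\nu$ be the Kuratowski measure of noncompactness. We use invariance of domain in the following form \cite{Nu}, \cite[\S9]{De}. Suppose that $\Psi$ is continuous on an open ball of a Banach space, that $\nu(\Psi(Z))\le c\,\nu(Z)$ for all subsets $Z$ and some $c<1$, and that $\mathrm{id}+\Psi$ is injective. Then $\mathrm{id}+\Psi$ is an open map.

Take $\Psi(z)=\Gamma h(W_*^{-1}z)-z$ on a small ball about $W_*v_0$. By \eqref{eq:key},
\[
|\delta\Psi|\le\tfrac13|\delta z|+C|\delta y_{n_i}|+|P_M\delta\Psi| .
\]
The last two terms are increments of bounded maps with finite dimensional range. So any set splits into finitely many pieces on which they are as small as we wish, and the hypothesis holds with $c=\frac13$.

Thus $\Gamma h(O)$ is open for every small open set $O$ near $v_0$. Since $\Gamma$ is continuous and injective, the preimage $h(O)=\Gamma^{-1}(\Gamma h(O))$ is open. So $h$ is a homeomorphism onto an open set, and $h^{-1}$ is locally Lipschitz by Step 5.
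\end{proof}

\subsection{The applications}

\begin{proof}[Proof of Theorem \ref{thm:K}]
The forward orbits of $\cF-u_*$, together with $0$, form a compact forward invariant set $Z\subset\cB$. A locally Lipschitz map is Lipschitz on a uniform neighborhood of a compact set. We apply this to $h$ near $Z$ and to $h^{-1}$ near $h(Z)$. Kirszbraun's theorem extends $u_*+h^{-1}$ from the second neighborhood to a Lipschitz map $\cR$ on $X$.

By (F1), the orbits from a small neighborhood $\cF'$ of $\cF$, and their images under $h$, stay in these two neighborhoods. So $u_f(t)=\cR(e^{-tA}\cC(f))$ on $\cF'$, and (a) follows.

The open set $\cC(\cF')$ contains a closed ball, with some center $z_0$ and radius $r$. Apply the Borsuk--Ulam theorem on the sphere of radius $r$ in $\pi_{K+1}X$. It gives a point $z$ such that $f_\pm=\cC^{-1}(z_0\pm z)$ have the same image under $\cC'$. Since $h$ is Lipschitz near $Z$,
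\[
L\,|u_{f_+}(t)-u_{f_-}(t)|\ge2|e^{-tA}z|\ge2re^{-\mu_{K+1}t}.
\]
This proves (b).

By compactness, $(I-\pi_K)\cC\to0$ uniformly on $\cF$. Point evaluations are continuous on $H^s$ and separate points. By the Stone--Weierstrass theorem, $\pi_K\cC$ is therefore a uniform limit on $\cF$ of polynomials in finitely many samples. The latent orbits remain in a fixed compact box for all $t\ge0$. The map $(c,x)\mapsto\cR(\sum_{k\le K}c_k\phi_k)(x)$ is continuous, and Lipschitz in $c$. Approximating this map and the polynomials by $\tanh$ networks on compact sets \cite{Cy} gives (c).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sphere} and \ref{thm:torus}]
Let $u_a$ solve \eqref{eq:AC} with initial condition $f+a$. It is bounded and strictly increasing in $a$. By Simon's convergence theorem for bounded solutions of analytic gradient flows \cite{Si}, it converges smoothly to an equilibrium $e_a$.

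An equilibrium with $\mu_1<0$ is the limit for at most one $a$. Otherwise the difference $z>0$ of two such solutions would tend to $0$, while $\frac d{dt}\int z\phi_1\ge\frac12|\mu_1|\int z\phi_1$ for large $t$, where $\phi_1>0$ is the principal eigenfunction.

Suppose that infinitely many $a$ have limits with $\mu_1<0$. These limits are distinct and ordered, so they contain a strictly monotone sequence. Equilibria are bounded by $1$, so by elliptic regularity the sequence converges to an equilibrium. Along a subsequence, the normalized differences of consecutive terms converge to a nonzero function of one sign in the kernel of its linearization. That equilibrium has $\mu_1=0$. This proves Theorem \ref{thm:torus}.

On $\mathbb S^d$, the function $z=\partial_au_a>0$ solves $z_t=\varepsilon\Delta z+(1-3u_a^2)z$. By Bochner's formula and Kato's inequality, $e^{\varepsilon(d-1)t}|\nabla u_a|$ is a subsolution of the same equation. Comparison from time $1$ gives $|\nabla u_a|\le Ce^{-\varepsilon(d-1)t}z$, uniformly for $a\in[a_0,a_1]$. Since $\int_{a_0}^{a_1}z\,da=u_{a_1}-u_{a_0}$ is bounded,
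\[
\int_{a_0}^{a_1}\int_1^\infty\|\nabla u_a\|_{L_1}\,dt\,da<\infty .
\]
So $e_a$ is constant for almost every $a$. The equilibrium $0$ has $\mu_1=-1$, so $e_a=\pm1$ for almost every $a$. As $e_a$ is nondecreasing in $a$ and $|e_a|\le1$, there is at most one exception. The formula in Theorem \ref{thm:sphere} follows from Theorem \ref{thm:main} and the symmetry $u\mapsto-u$.
\end{proof}

\end{document}
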